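# PCA from noisy, linearly reduced data: the sparse and heavy-tailed case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diagonally reduced spiked model, low-rank signals are corrupted by noise and multiplied by known diagonal matrices. Dobriban, Leeb and Singer found the limits of the leading singular values and vectors under bounded fourth moments. For missing data, this requires that a positive fraction of the entries be observed.

We locate every singular value above the bulk under Lindeberg's condition and one tail bound. For iid entries, that bound is necessary for the top singular value to stay bounded. The variance profile is any bounded array. The usual signal outliers are joined by noise outliers, which we compute from the large entries and from weighted row and column norms.

This gives the phase diagram of PCA with $\beta\log n$ observations per coordinate. For square matrices and Gaussian noise, the classical formulas hold for all spike strengths if and only if $\beta\ge 9.08\ldots$ Finally, deleting $o(n)$ rows and columns restores those formulas under a second moment, however slowly the number of observations per coordinate diverges.

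## 1 Introduction

Principal component analysis (PCA) estimates the directions of largest variance in a population by the top singular vectors of a data matrix. Its accuracy in high dimensions is usually studied in the spiked model [Joh01], whose signals are
$$S_i=\sum_{k=1}^r\ell_k^{1/2}z_{ik}u_k\in\mathbb R^p,\qquad i=1,\dots,n .$$
Dobriban, Leeb and Singer [DLS16] combined noise vectors $\xi_i$ with known diagonal reduction matrices $D_i$, and studied the observations
$$Y_i=D_i(S_i+\xi_i)\qquad\text{or}\qquad Y_i=D_iS_i+\xi_i. \tag{1}$$
Their main result [DLS16, Thm. 2.1] gives the limits of the top singular values and vectors as $p/n\to\gamma$. It assumes bounded fourth moments for the noise and for the standardized entries of $D_i$, and variances that do not depend on $i$. This excludes several common situations.

1. **Sparse sampling.** If each entry is seen with a small probability $\delta$, the standardized entries of $D_i$ have fourth moment of order $1/\delta$. So $\delta$ cannot tend to zero.
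2. **Heavy tails.** The noise may have a variance but no fourth moment.
3. **Uneven sampling.** Observation probabilities and noise levels may vary with both the sample and the coordinate.

In the first two situations the conclusion itself can fail, because the noise creates outliers of its own. We ask where all the outliers lie, when the top principal components (PCs) still carry signal, and how to repair PCA when they do not.

### 1.1 Probabilistic results

Thm. 2.1 shows that the singular values above the bulk are the union of two explicit lists, up to an error that vanishes uniformly. The first list is deterministic and extends the spikes of [DLS16]. The second is a local function of the noise, and its length may grow like a power of $n$.

The theorem covers dense data with $2+\phi$ moments, for any $\phi>0$, and sub-Gaussian data sampled at rate $\delta\asymp(\log n)/n$. Prop. 2.2 shows that its tail assumption is sharp. Cor. 2.4 gives the phase transition for missing data. Below an explicit sampling rate the transition moves to a larger spike strength and becomes discontinuous.

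### 1.2 Trimmed PCA

In Sec. 3 we delete the rows and columns that have a large entry or a large weighted norm. Under Lindeberg's condition alone, this removes the second list and leaves the first list and its overlaps unchanged.

## 2 Probabilistic results

### 2.1 Main probabilistic result

Let $p/n\to\gamma\in(0,\infty)$, and let $\tilde Y$ be the $n\times p$ matrix with rows $n^{-1/2}Y_i^\top$. Write $\sigma_k$ and $\hat u_k$ for its singular values and right singular vectors, with $\sigma_k=0$ for $k>\min(n,p)$. The $k$-th largest eigenvalue of a symmetric matrix is $\lambda_k(\cdot)$. The letters $c,C$ denote positive constants independent of $n$.

We condition on the signals and suppose that the pairs $(D_{ij},\xi_{ij})$ are then independent. Both models in (1) take the form
$$\tilde Y=P+N,$$
where $P$ is deterministic and $N$ has independent centered entries. Their laws may change with $n$. Our limits therefore hold in probability, whereas [DLS16] states almost sure limits. We use three assumptions.

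- **A1 (Signal).** $\|P\|_F\le C$.
- **A2 (Lindeberg).** There are numbers $0\le v_{ij}\le C$ with $\max_{i,j}|n\mathbb EN_{ij}^2-v_{ij}|\to0$. Moreover $\max_{i,j}n\mathbb E[N_{ij}^2;\,|N_{ij}|>\eta]\to0$ for every $\eta>0$.
- **A3 (Tails).** $\mathbb P(N_{ij}^2>t)\le Ct^{-1}n^{-1-ct}$ for $0<t\le1$.

Form the symmetric matrices
$$Q=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix},\qquad X=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix},\qquad V=\frac1n\begin{pmatrix}0&v\\v^\top&0\end{pmatrix}.$$
Each of their $n+p$ indices stands for a row or a column of $\tilde Y$.

By [AEK19, Thm. 2.1], for $\operatorname{Im}z>0$ the system
$$1/m_i(z)=z-\sum_jV_{ij}m_j(z) \tag{2}$$
has a unique solution with $\operatorname{Im}m_i<0$. Moreover $m_i(z)=\int(z-t)^{-1}dF_i(t)$ for symmetric probability measures $F_i$ supported in $[-C,C]$. The *edge* $b$ is the largest point of their supports. On $(b,\infty)$ each $m_i$ is decreasing, satisfies (2), and obeys
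$$1/x\le m_i(x)\le1/(x-b).$$
In matrix expressions, $m$ means $\operatorname{diag}(m_i)$.

Fix a small $\eta>0$. Let $L_{ij}=X_{ij}1(|X_{ij}|>\eta)$ be the matrix of large entries, and put
$$K(x)=L+\operatorname{diag}\Big(\sum_jX_{ij}^2\,1(|X_{ij}|\le\eta)\,m_j(x)\Big).$$
The *signal outlier* $t_k$ and the *noise outlier* $\tau_k$ are the solutions in $(b,\infty)$ of
$$\lambda_k\big(Q+\operatorname{diag}(Vm(t_k))\big)=t_k,\qquad \lambda_k\big(K(\tau_k)\big)=\tau_k .$$
The left sides are nonincreasing, so each equation has at most one solution. If there is none, we assign the value $b$. Let $\theta_1\ge\theta_2\ge\cdots$ be the lists $(t_k)$ and $(\tau_k)$ merged, with multiplicity.

For a unit vector $w$, let $\hat\nu_w$ be the spectral measure of $X+Q$ at $w$. Define the probability measure $\nu_w$ by
$$\int(z-t)^{-1}d\nu_w(t)=w^\top(m(z)^{-1}-Q)^{-1}w .$$

**Theorem 2.1 (Sparse and heavy-tailed reduced spiked models).** *Assume A1 and A2.*

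1. *Suppose A3 also holds. For every $\varepsilon>0$ there is $\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0)$,*
$$\mathbb P\Big(\max_k|\max(\sigma_k,b)-\theta_k|>\varepsilon\Big)\to0 .$$
2. *For deterministic unit vectors $w$, the bounded Lipschitz distance between $\hat\nu_w$ and $\nu_w$ tends to zero in probability. On $(b,\infty)$, the measure $\nu_w$ is carried by the $t_k$.*

   *In particular, suppose $t_k$ stays at distance at least $c$ from $b$ and from the other $t_j$. Let $y$ span the kernel of $m(t_k)^{-1}-Q$. Then for deterministic unit vectors $u\in\mathbb R^p$,*
$$\sum_{j:\,|\sigma_j-t_k|<c/2}(u^\top\hat u_j)^2-\frac{2\langle(0,u),y\rangle^2}{\sum_i(1/m_i)'(t_k)\,y_i^2}\to0\quad\text{in probability.} \tag{3}$$
*The same holds for left singular vectors, with $(u,0)$ in place of $(0,u)$.*

When no $\tau_j$ is within distance $c$ of $t_k$, part 1 shows that the sum in (3) has one term. The singular vectors of noise outliers away from $b$ and the $t_k$ are asymptotically orthogonal to every deterministic direction.

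A uniform bound on $\mathbb E|\sqrt nN_{ij}|^{2+\phi}$ implies A2 and A3. For A3, use Markov's inequality with the second moment when $t\le1/\log n$, and with the moment of order $2+\phi$ otherwise. In particular, the theorem applies to the setting of [DLS16]. It needs no genericity assumption on the $u_k$.

The next result shows that A3 loses no iid model in which the top singular value could have a finite limit.

**Proposition 2.2 (Sharpness).** *Suppose that for each $n$ the $N_{ij}$ are iid, and that A2 holds. If $\|N\|$ is bounded in probability, then A3 holds.*

#### 2.1.1 Comments on the proof

Part 2 follows from standard resolvent arguments. The work is in part 1.

The Ihara–Bass formula relates a symmetric matrix to a nonbacktracking matrix (see [WF09] for a weighted version). Benaych-Georges, Bordenave and Knowles [BBK20] combined it with a path count to bound norms of sparse matrices. Alt, Ducatez and Knowles [ADK21] derived from it an operator inequality involving the degrees. We follow the path count of [BBK20], with two additions.

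First, we insert between the steps of a walk an *indefinite, block diagonal* weight $M\approx(x-K(x))^{-1}$. A bound on the spectral radius then shows that $x-X$ and $x-K(x)$, after small perturbations, have the same number of negative eigenvalues. This bounds all outliers from both sides at once, without constructing approximate eigenvectors.

Second, $M$ depends on the noise, so edges used only once do not drop out of the expectation. We randomize the arguments of $M$ slightly. Such an edge then contributes a third moment, which is negligible under A2.

### 2.2 Reduced standard spiked models

Suppose first that $v_{ij}=v_j$, as in [DLS16], with $\max_jv_j>0$. Put
$$\psi(a)=a+\frac an\sum_j\frac{v_j}{a-v_j},\qquad a>\max_jv_j,$$
and let $a_*$ be its minimizer. Then $b^2=\psi(a_*)$ [SC95].

**Corollary 2.3 (Three sources of outliers).** *Assume A1–A3, $v_{ij}=v_j$, and $\max|N_{ij}|\to0$ in probability. Let $a_1\ge a_2\ge\cdots$ merge the following lists:*

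1. *the eigenvalues of $\operatorname{diag}(v_j)+P^\top P$;*
2. *the squared column norms $\sum_iN_{ij}^2$;*
3. *for each row $i$, the root $a>a_*$, if any, of $\sum_j(N_{ij}^2-v_j/n)/(a-v_j)=1$.*

*Then $\max_{k\le p}\big|\max(\sigma_k,b)-\psi(\max(a_k,a_*))^{1/2}\big|\to0$ in probability.*

When the entries are built from iid variables with fixed laws and four moments, Bennett's inequality shows that the last two lists produce no outliers. Under the genericity assumption of [DLS16], the first list gives their D-transform formula.

Next consider missing data with white noise:
$$Y_i=\delta^{-1/2}D_i(S_i+\xi_i). \tag{4}$$
The $D_{ij}$ are iid Bernoulli$(\delta)$, with $\delta=\delta_n$. The $\xi_{ij}$ and the $z_{ik}$ are iid with fixed standardized laws, and the three families are independent. The $u_k$ are orthonormal. We assume
$$\delta\ell_k\to s_k,\qquad s_1>\dots>s_r>0,\qquad \max_{i,j}|S_{ij}|\to0\ \text{ in probability}.$$
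The last condition holds if the $z_{ik}$ are bounded and $\|u_k\|_\infty^2=o(\delta)$.

The classical spike and cosine maps are
$$\lambda(s)=(1+s)(1+\gamma/s),\qquad c^2(s)=\frac{1-\gamma/s^2}{1+\gamma/s}\qquad(s>\sqrt\gamma),$$
with $\lambda(s)=(1+\sqrt\gamma)^2$ and $c^2(s)=0$ for $s\le\sqrt\gamma$. Define
$$J_w(e)=\sup_{\theta\ge0}\big\{\theta e-w(\mathbb E\exp(\theta\xi^2)-1-\theta)\big\},\qquad J=J_{\max(1,\gamma)} .$$

**Corollary 2.4 (Missing data at the critical rate).** *In model (4), let $n\delta/\log n\to\beta\in(0,\infty]$. Suppose that $\xi$ is Gaussian, or that $\mathbb E\exp(\theta\xi^2)<\infty$ for all $\theta$. Let $e_*\ge0$ solve $J(e_*)=1/\beta$. Then for $k\le r$, in probability,*
$$\sigma_k^2\to\lambda(\max(s_k,e_*)),\qquad (u_k^\top\hat u_k)^2\to\begin{cases}c^2(s_k)&\text{if }s_k>e_*,\\0&\text{if }s_k<e_*\text{ or }s_k\le\sqrt\gamma.\end{cases}$$

So the formulas of [DLS16] hold for all spike strengths exactly when $\beta\ge\beta_*:=1/J(\sqrt\gamma)$. For $\beta<\beta_*$, the squared cosine jumps from $0$ to $c^2(e_*)>0$ as $s_k$ crosses $e_*$.

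For Gaussian noise,
$$J_w(e)=\tfrac e2-\tfrac{3w}2\big[(1+e/w)^{1/3}-1\big]. \tag{5}$$
At $\gamma=1$ this gives $\beta_*=(2-3\cdot2^{-2/3})^{-1}=9.08\ldots$ Noise with values $\pm1$ gives $\beta_*=(2\log2-1)^{-1}=2.58\ldots$ In the Gaussian case the largest entries of $N$ are of order one, so the matrix $L$ is needed in the proof.

### 2.3 Related work

Spiked models with a positive fraction of observed entries were studied in [Nad14, DLS16], building on [BN12]. The sequel [DLS20] treats commuting transforms under $6+\phi$ moments. Recent work gives fluctuations under four moments [CLYZ26] and thresholds for heterogeneous missingness [ZZZ26].

For sparse noise, the classical transition is known at sampling rates where the noise has no outliers. Bandeira, Cipolloni, Schröder and van Handel [BCSvH24] allow very general covariance structures, and their sparse Wigner example needs $\gg\log^4n$ entries per row. Dumitriu, Flynn and Wang [DFW26] treat sparse spiked Wigner matrices with $\gg\log n$ entries per row.

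The closest results at the critical rate are [ADK21] and [TY21], for Erdős–Rényi graphs and sparse Wigner matrices, and [DWWZ25], for bipartite graphs. They show that large degrees create outliers, and the constant $(2\log2-1)^{-1}$ is due to [ADK21, TY21]. Their outlier formulas concern constant variances and bounded weights, with no signal at the scale of the noise.

Outliers caused by single large entries were studied in [ABP09, Dia23, Han24]. Both mechanisms appear in the large deviation analysis of [AB23]. Thm. 2.1 treats them together, including their interaction, for a general variance profile and with a signal present.

Trimming goes back to [FO05, KMO10, LLV17], where it bounds the noise norm up to a constant factor. Sec. 3 needs the exact edge. For bounded $n\delta$, a non-symmetric alternative to PCA is analyzed in [BCN23].

## 3 Trimmed PCA

Fix $\varepsilon,\eta>0$, and let $A=X+Q$ be the symmetrized data matrix. We keep the index $i$ if
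$$\max_j|A_{ij}|\le\eta\qquad\text{and}\qquad\sum_j(A_{ij}^2-V_{ij})\,m_j(b+\varepsilon)\le\varepsilon .$$
All other rows and columns of $\tilde Y$ are set to zero. The rule uses only the data and the variance profile. For white noise, the second condition is a bound on the ordinary row or column norm.

**Theorem 3.1 (Trimming).** *Assume A1 and A2, and that the largest norm of a row or column of $P$ tends to zero. Fix $\varepsilon>0$, and then fix $\eta$ small enough. Then $o_P(n)$ rows and columns are removed, and the trimmed matrix satisfies*
$$\max_k|\max(\sigma_k,b+3\varepsilon)-\max(t_k,b+3\varepsilon)|\to0\quad\text{in probability}.$$
*It also satisfies part 2 of Thm. 2.1.*

**Corollary 3.2.** *In model (4), suppose that $n\delta\to\infty$, with no further moment assumption on the noise. If $\varepsilon$ and $\eta$ tend to zero along suitable sequences, the trimmed matrix satisfies $\sigma_k^2\to\lambda(s_k)$ and $(u_k^\top\hat u_k)^2\to c^2(s_k)$ in probability, for all $k\le r$.*

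## 4 Proofs

### 4.1 Proof of Thm. 2.1

#### 4.1.1 Proof outline

Fix $\eta$. Put $W_{ij}=X_{ij}-\mathbb E[X_{ij}\mid|X_{ij}|\le\eta]$ if $L_{ij}=0$, and $W_{ij}=0$ otherwise. By A2, both $\mathbb P(L_{ij}\ne0)$ and the subtracted mean are $o(1/n)$, uniformly in $i,j$. Hence $\|X-L-W\|=o(1)$.

Given $L$, the entries of $W$ are centered and independent up to symmetry. They satisfy
$$|W_{ij}|\le2\eta,\qquad\mathbb E[W_{ij}^2\mid L]=V_{ij}1(L_{ij}=0)+o(1/n),\qquad\mathbb E[|W_{ij}|^3\mid L]=o(1/n). \tag{6}$$
The last bound follows from A2 by splitting at an arbitrarily small level.

Call $i$ *isolated* if row $i$ of $L$ vanishes. Each index is isolated with probability $1-o(1)$. So with probability tending to one, the number of non-isolated indices is at most a deterministic sequence that is $o(n)$. We call such an $L$ *good*.

Call a random symmetric matrix $Z$ *typical* if
$$w^\top(z-Z)^{-1}w-w^\top m(z)w\to0\quad\text{in probability}$$
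for all deterministic unit vectors $w$ and all fixed $z$ with $\operatorname{Im}z$ large enough.

**Lemma 4.1 (Quadratic forms).** *Under A2, the matrices $W$ and $X$ are typical.*

**Lemma 4.2 (Adding the signal).** *Let $Z$ be typical and assume A1. Uniformly in $k$, the number $\max(\lambda_k(Z+Q),b)$ is within $o_P(1)$ of the $k$-th largest element of the merged lists $(t_j)$ and $(\max(\lambda_j(Z),b))$. The spectral measure of $Z+Q$ at $w$ is within $o_P(1)$ of $\nu_w$.*

The next lemma is the main step. Fix $c_0\in(0,1)$ and $0<\varepsilon<c_0/2$. For $x\ge b+c_0$ write
$$m_i=m_i(x),\qquad R_i=\sum_jW_{ij}^2m_j,\qquad r_i=\sum_jV_{ij}m_j=x-1/m_i .$$

Let $\omega_i$ be independent copies of $\sum_{l\ge1}\varepsilon U_l/(2l^2)$, where the $U_l$ are iid uniform on $[-1,1]$. Take them independent of $X$. Then $|\omega_i|\le\varepsilon$. Differentiating the first $k$ convolution factors shows that their density $\varphi$ satisfies
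$$\|\varphi^{(k)}\|_{L^1}\le(2/\varepsilon)^k(k!)^2. \tag{7}$$

**Lemma 4.3 (Inertia).** *Assume A2. Fix $\eta$ small enough in terms of $c_0$ and $\varepsilon$, and fix any integer $\kappa$. Condition on a good $L$. Partition the indices into blocks of size at most $\kappa$, each isolated index forming its own block.*

*Let $M$ be symmetric, invertible and block diagonal, with $\|M\|\le1/\varepsilon$. Suppose each block of $M$ is a measurable function of the variables $R_i+\omega_i$ indexed by that block. Suppose also that $M_{ii}=m_i$ whenever $i$ is isolated and $|R_i-r_i|\le2\varepsilon$. Put*
$$\tilde W_{ij}=\frac{W_{ij}}{1-W_{ij}^2M_{ii}M_{jj}},\qquad U=M^{-1}+\operatorname{diag}\Big(\sum_jW_{ij}\tilde W_{ij}M_{jj}\Big)-\tilde W .$$
*With conditional probability at least $1-n^{-3}$, the matrix $U$ is invertible and has as many negative eigenvalues as $M$. This holds for large $n$, uniformly in $x$, $L$, the partition and $M$.*

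**Lemma 4.4 (The noise matrix).** *Under A2 and A3, part 1 of Thm. 2.1 holds when $P=0$.*

Lemmas 4.1, 4.2 and 4.4 give part 1 and the first claim of part 2.

On $(b,\infty)$, the matrix $m(x)^{-1}-Q$ is analytic, has derivative $\succeq I$, and is singular exactly at the $t_k$. So $\nu_w$ is carried there by the $t_k$. Its mass at a simple $t_k$ is the residue $\langle w,y\rangle^2/\sum_i(1/m_i)'(t_k)y_i^2$. The unit eigenvector of $X+Q$ for $\sigma_j>0$ consists of the two singular vectors, divided by $\sqrt2$. This gives (3).

#### 4.1.2 Proof of Lemma 4.1

Condition on $L$. Let $G=(z-W)^{-1}$, and let $G^{(i)}$ be the resolvent with index $i$ removed. Let $W_i$ be row $i$ of $W$, and put $\zeta_i=W_i^\top G^{(i)}w$. The Schur complement formulas read
$$\frac1{G_{ii}}=z-W_i^\top G^{(i)}W_i,\qquad(Gw)_i=G_{ii}(w_i+\zeta_i),\qquad w^\top Gw=w^\top G^{(i)}w+G_{ii}(w_i+\zeta_i)^2. \tag{8}$$
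By (6), $\mathbb E\zeta_i=0$, $\mathbb E|\zeta_i|^2\le C/n$ and $\mathbb E|\zeta_i|^4=o(1/n)$.

Let $L$ be good. Given $G^{(i)}$, the variance of $W_i^\top G^{(i)}W_i$ is at most $C\sum_j\mathbb EW_{ij}^4+C/n=o(1)$. The difference $G-G^{(i)}$ has rank one and bounded norm. Hence $W_i^\top G^{(i)}W_i=\sum_jV_{ij}G_{jj}+o(1)$ in $L^2$. Comparing with (2),
$$\max_i\|G_{ii}-m_i\|_{L^2}\le C(\operatorname{Im}z)^{-2}\max_i\|G_{ii}-m_i\|_{L^2}+o(1).$$
So the left side tends to zero when $\operatorname{Im}z$ is large. The second identity in (8) gives
$$|\mathbb Ew^\top Gw-w^\top mw|\le o(1)\sum_i|w_i|(|w_i|+n^{-1/2})=o(1).$$
Revealing the rows one at a time and using the third identity,
$$\operatorname{Var}(w^\top Gw)\le\sum_i\mathbb E|G_{ii}(w_i+\zeta_i)^2-m_iw_i^2|^2=o(1).$$
Thus $W$ is typical.

For every $L$, (8) gives $\mathbb E[|(Gw)_j|^2\mid L]\le C(w_j^2+1/n)$. Let $d_i$ count the nonzero entries in row $i$ of $L$. Then $\mathbb E[d_iL_{ij}^2]\le(1+o(1))\mathbb EL_{ij}^2=o(1/n)$. By Cauchy–Schwarz,
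$$\mathbb E\|LGw\|^2\le C\sum_{i,j}\mathbb E[d_iL_{ij}^2]\,(w_j^2+1/n)=o(1).$$
The resolvent identity now shows that $X$ is typical. ∎

#### 4.1.3 Proof of Lemma 4.2

We use finite-rank perturbation as in [BN12], and spectral measures as in [Noi21]. By A1, $Q$ is within $Cs^{-1/2}$ in operator norm of a matrix of rank at most $s$.

For large $\operatorname{Im}z$, expand $(z-Z-Q)^{-1}$ in powers of $Q$. The low-rank approximation, typicality and polarization give
$$w^\top(z-Z-Q)^{-1}w-w^\top(m(z)^{-1}-Q)^{-1}w\to0 .$$
Since $\operatorname{Im}(1/m_i(z))\ge\operatorname{Im}z$ and $zm_i(z)\to1$ at infinity, the second term is the transform of a probability measure. Its support is uniformly bounded. This proves the second claim.

In the same way, the spectral measure of $Z$ at $w$ is close to $\sum_iw_i^2F_i$, which is supported in $[-b,b]$. Fix $\varepsilon>0$ and let $\Pi=1(|Z|\le b+\varepsilon)$. Then $\sup_w\mathbb E\|(I-\Pi)w\|^2\to0$. Applying this to the eigenvectors of $Q$ gives $\|Q-\Pi Q\Pi\|=o_P(1)$.

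The matrix $Z+\Pi Q\Pi$ commutes with $\Pi$. Its eigenvalues above $b+\varepsilon$ are therefore those of $Z$ together with those of $Z\Pi+\Pi Q\Pi=Z\Pi+Q+o_P(1)$. It remains to compare $\lambda_k(Z\Pi+Q)$ with $t_k$.

Take a bounded $x\ge b+2\varepsilon$ and put $G=(x-Z\Pi)^{-1}\succ0$. Then $\lambda_k(Z\Pi+Q)>x$ if and only if $\lambda_k(G^{1/2}QG^{1/2})>1$. Bilinear forms of $G$ in deterministic unit vectors are within $o_P(1)$ of those of $m=m(x)$. Using the low-rank approximation again, for fixed $k$,
$$\lambda_k(G^{1/2}QG^{1/2})=\lambda_k(m^{1/2}Qm^{1/2})+o_P(1).$$

If $t_k>x+\varepsilon$, then $Q\succeq m^{-1}+\varepsilon\succeq(1+\varepsilon/x)m^{-1}$ on a subspace of dimension $k$. So $\lambda_k(m^{1/2}Qm^{1/2})\ge1+\varepsilon/x$. If $t_k<x-\varepsilon$, the reverse argument on a subspace of codimension $k-1$ gives the upper bound $1-\varepsilon/x$.

Only boundedly many $t_k$ exceed $b+\varepsilon/2$, because $t_k>b$ implies $\lambda_k(Q)\ge t_k-b$. A finite grid of values $x$ thus gives $\max_k|\max(\lambda_k(Z\Pi+Q),b)-t_k|\le C\varepsilon$ with probability tending to one. Since $\varepsilon$ is arbitrary, the first claim follows. ∎

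#### 4.1.4 Proof of Lemma 4.3

All expectations in this proof are conditional on $L$.

**Step 1: the nonbacktracking matrix.** A directed edge $e=(e^-,e^+)$ joins a row index and a column index, in either order. Its reversal is $\bar e$. Define
$$B_{ef}=W_e\,M_{e^+f^-}\,1(f\ne\bar e).$$
Suppose $Uy=0$ with $y\ne0$. Set $\chi_{(i,j)}=\tilde W_{ij}(y_j-M_{jj}W_{ij}y_i)$. Then $\sum_j\chi_{(i,j)}=(M^{-1}y)_i$, so $\chi\ne0$. Moreover
$$(B\chi)_{(i,j)}=W_{ij}\big(y_j-M_{jj}\chi_{(j,i)}\big)=\chi_{(i,j)} .$$
Thus $1$ is an eigenvalue of $B$.

Now replace $W$ by $\theta W$, $0\le\theta\le1$, keeping $M$ fixed. This replaces $B$ by $\theta B$. For small $\eta$ it gives a continuous path of symmetric matrices from $M^{-1}$ to $U$. If $B$ has spectral radius less than one, they are all invertible, and the lemma follows.

**Step 2: pairs of walks.** A *walk* is a sequence $e_1,\dots,e_q$ such that $e_{l+1}\ne\bar e_l$, and $e_l^+$ and $e_{l+1}^-$ lie in one block. Its weight is $W_{e_1}M_{e_1^+e_2^-}W_{e_2}\cdots W_{e_q}$. Let $T_{ef}$ be the total weight of the walks with $e_1=e$ and $e_q=f$. Then $\|B^q\|\le\varepsilon^{-1}(n+p)^2\|T\|_F$, and $\|T\|_F^2$ is a sum over pairs of walks with common first and last edges.

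Such a pair spans a connected multigraph. Its vertices are the blocks visited, and its edges are the distinct undirected edges used. Call a vertex *special* if it is the initial block, the final block, or has degree at least three. Every other vertex has degree two, and the walks pass straight through it.

So the graph splits into *chains* joining special vertices, and each walk is a sequence of complete chain traversals. Let there be $a$ special vertices and $s$ chains, and put $g=s-a+1\ge0$. Counting degrees gives $2s\ge3a-4$, whence $s\le3g+1$. The *multiplicity* of a chain is the total number of its traversals by the two walks.

**Step 3: the expected weight of one pair.** Average first over $\omega$. The entries of $M$ contributed by a block $\mathcal C$ become a smooth function $\Psi_{\mathcal C}$ of $(R_i)_{i\in\mathcal C}$. If the walks pass through $\mathcal C$ a total of $l$ times, (7) gives
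$$|\partial^\alpha\Psi_{\mathcal C}|\le\varepsilon^{-l}(2/\varepsilon)^{|\alpha|}(|\alpha|!)^2 .$$

Let $\mathcal S$ be the set of edges traversed exactly once. For $e\in\mathcal S$ we have $\mathbb EW_e=0$. We may therefore subtract from $\prod_{\mathcal C}\Psi_{\mathcal C}$ its value at $W_e=0$ without changing the expected weight. Doing so for every $e\in\mathcal S$ replaces this product by
$$\prod_{e\in\mathcal S}W_e^2\int_{[0,1]^{\mathcal S}}\Big[\prod_{\{i,j\}\in\mathcal S}(m_j\partial_i+m_i\partial_j)\prod_{\mathcal C}\Psi_{\mathcal C}\Big](R^\theta)\,d\theta .$$
Here $R^\theta$ is $R$ with $W_e^2$ replaced by $\theta_eW_e^2$ for $e\in\mathcal S$.

The number of derivatives at a vertex is at most its degree. So the derivatives cost a constant per edge of $\mathcal S$, and a further factor at most $((2s)!)^2\le(4q)^{4s}$ at the special vertices.

No derivative falls on an interior vertex of a chain of multiplicity two. Suppose this vertex is an isolated index $i$. Let $R_i'$ be $R_i$ without the two edges used by the walks. For small $\eta$,
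$$0\le\Psi_{\{i\}}\le f_i:=m_i^2+\varepsilon^{-2}1(|R_i'-r_i|>\varepsilon).$$
By (6) and Chebyshev's inequality, $\|f_i\|_{L^2}\le m_i^2+o(1)$.

The $f_i$ are independent of all edges used by the walks. Those indexed by rows are mutually independent, and so are those indexed by columns. Cauchy–Schwarz therefore gives $\mathbb E\prod f_i\le\prod\|f_i\|_{L^2}$.

Let $\Gamma_{ii}=m_i^2+o(1)$ be the above bound for isolated $i$. Let $\Gamma_{ij}=\varepsilon^{-2}$ for non-isolated $i,j$ in a common block, and $\Gamma_{ij}=0$ otherwise. We have bounded the absolute expected weight by $(4q)^{4s}$ times the product of these factors:

- $\mathbb E|W_e|^t$ for each edge traversed $t\ge2$ times;
- $C\,\mathbb E|W_e|^3$ for each edge traversed once;
- $\Gamma_{ij}$ for each interior vertex of a chain of multiplicity two, where $i,j$ are the ends of its two edges in that block;
- $\varepsilon^{-1}$ for each passage through any other vertex.

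**Step 4: summing along a chain.** Put $m^0=m(b+c_0)$, $m^1=m(b+c_0/2)$ and $h=1/m^0-1/m^1$. Products and inequalities of vectors are entrywise. By (2),
$$h=c_0/2+V(m^1-m^0),\qquad m^1-m^0=m^0m^1h\ge m^2h .$$
Thus $c_0/2\le h\le C$ and $V(m^2h)\le h-c_0/2$.

Let $\tilde V=(\mathbb EW_{ij}^2)$. Only $o(n)$ indices are non-isolated, so for large $n$ we get $\tilde V\Gamma h\le\rho^2h$. Here $\rho\in[1/2,1)$ does not depend on $x$, $\varepsilon$, $\eta$ or $\kappa$. Every column of $\tilde V$ is at most $Ch/n$. Hence every entry of $(\tilde V\Gamma)^{k-1}\tilde V$ is at most $C\rho^{2k}/n$. This bounds the sum over the interior labels of a chain of length $k$ and multiplicity two.

In a chain of multiplicity $t\ne2$, each edge contributes $o(1/n)(2\eta)^{(t-3)_+}$ by (6). Each interior vertex has at most $\kappa(n+p)$ labelings and contributes $\varepsilon^{-t}$.

Charge each passage through a special vertex to the chain just traversed. Put $\vartheta=2\eta/(\varepsilon\rho)$, and take $\eta$ so small that $\vartheta\le1/2$. For large $n$, any chain of length $k$ and multiplicity $t$, with given end labels, then contributes at most
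$$Cn^{-1}\rho^{tk}\vartheta^{(t-3)_+}. \tag{9}$$

**Step 5: summing over shapes.** The *shape* of a pair consists of the multigraph of special vertices and chains, the chain lengths, and the two sequences of oriented chains. Let $y\le2q$ be the sum of $(t-3)_+$ over the chains.

The special vertices and chain ends have at most $(n+p)^a\kappa^{2s}$ labelings. Also $\sum tk=2q$. By (9), all pairs of one shape contribute at most
$$(Cq)^{C(g+1)}\,n^{1-g}\rho^{2q}\vartheta^y .$$

There are at most $3s+y$ chain traversals, each with at most $2s\le6g+2$ choices. There are at most $a^{2s}q^s$ choices of multigraph and lengths, and $a,s\le2q+1$. So at most $(Cq)^{C(g+1)}(6g+2)^y$ shapes have given $g$ and $y$.

Take $q=\lfloor\log n/(24\vartheta)\rfloor$. Then $((6g+2)\vartheta)^y\le(1+6g\vartheta)^{2q}\le n^{g/2}$. Consequently, for large $n$,
$$\mathbb E\|T\|_F^2\le\rho^{2q}(2q+1)\sum_{g\ge0}(Cq)^{C(g+1)}n^{1-g/2}\le n^2\rho^{2q}.$$
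By Markov's inequality, the spectral radius of $B$ is at least one with probability at most $Cn^6\rho^{2q}$. This is below $n^{-3}$ once $\vartheta$ is small in terms of $\rho$. The choice of $\eta$ did not involve $\kappa$. ∎

#### 4.1.5 Proof of Lemma 4.4

Fix $c_0$, then a small $\varepsilon$, then a small $\eta\le\varepsilon^3$. Constants in $O(\varepsilon)$ may depend on $c_0$, but not on $\varepsilon$ or $\eta$. We work on the grid $x\in(b+c_0+\varepsilon\mathbb N_0)\cap[0,n]$.

**Concentration.** Fix $i$, and let $Z_j$ be a function of $X_{ij}$ with $0\le Z_j\le C_0\min(X_{ij}^2,1)$. Let $c$ be the constant in A3. For $C_0|\theta|\le(c/2)\log n$,
$$\log\mathbb Ee^{\theta\sum_j(Z_j-\mathbb EZ_j)}\le\sum_j\int_0^1(C_0\theta)^2\,t\,e^{C_0|\theta|t}\,\mathbb P(X_{ij}^2>t)\,dt\le\frac{C\theta^2}{\log n}.$$
Therefore
$$\mathbb P\Big(\Big|\sum_j(Z_j-\mathbb EZ_j)\Big|>y\Big)\le2n^{-c'\min(y,y^2)}, \tag{10}$$
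with $c'>0$ independent of $\eta$. In such sums, replacing $X_{ij}^21(|X_{ij}|\le\eta)$ by $W_{ij}^2$ causes a deterministic error $o(1)$.

**Three events.** For a grid point $x$, let $\mathcal A$ be the set of $j$ with $|R_j-r_j|>2\varepsilon$ or $\sum_lL_{jl}^2>\varepsilon^4$. We claim that the following hold with probability tending to one.

(a) $L$ is good, and $\|X\|_F\le n/2$. The graph of $L$ is a forest whose components have at most $\kappa=\kappa(\eta)$ vertices.

(b) $\max_i\sum_jW_{ij}^2\le C$.

(c) $\max_i\sum_{j\in\mathcal A}W_{ij}^2\le\varepsilon^2$ at every grid point.

For (a), note that $\mathbb E\|X\|_F^2=O(n)$, and that each edge of $L$ has probability $O(n^{-1-c\eta^2})$. The expected number of subtrees with $\kappa+1$ vertices is $O(n^{1-c\eta^2\kappa})$, which vanishes for large $\kappa$. The expected number of cycles of length at most $\kappa$ also vanishes. Claim (b) is (10) with a large constant $y$.

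For (c), fix $i$ and $x$. Let $E_{ij}$ be the event defining $j\in\mathcal A$, with the entry $(j,i)$ omitted and $2\varepsilon$ replaced by $\varepsilon$. If $W_{ij}\ne0$ and $j\in\mathcal A$, then $E_{ij}$ occurs. By (10), and by A3 at $t=1$, we have $\mathbb P(E_{ij})\le n^{-c''}$ for large $n$. The exponent $c''>0$ does not depend on $\eta$.

Because $X$ is bipartite, the variables $W_{ij}^21(E_{ij})$ are independent as $j$ varies. They lie in $[0,4\eta^2]$, and their sum has mean $O(n^{-c''})$. By Chernoff's bound, the sum exceeds $\varepsilon^2$ with probability at most $(Cn^{-c''}/\varepsilon^2)^{\varepsilon^2/(4\eta^2)}$. This is below $n^{-4}$ for small $\eta$, and a union bound proves (c).

**Choice of $M$.** Take the components of $L$ as blocks. Let $\tilde r_i=r_i$ if $|R_i+\omega_i-r_i|\le3\varepsilon$, and $\tilde r_i=R_i+\omega_i$ otherwise. Then $|\tilde r_i-R_i|\le4\varepsilon$. Put
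$$H=x-L-\operatorname{diag}(\tilde r),\qquad M=f(H),\qquad f(t)=\begin{cases}1/t,&|t|\ge\varepsilon,\\1/\varepsilon,&|t|<\varepsilon.\end{cases}$$
This $M$ satisfies the hypotheses of Lemma 4.3, so its conclusion holds at all grid points with probability tending to one. In operator norm,
$$M^{-1}=H+O(\varepsilon)=x-K(x)+O(\varepsilon). \tag{11}$$

Let $j\notin\mathcal A$, and let $\mathbf e_j$ be the coordinate vector. Then $\|(H-1/m_j)\mathbf e_j\|\le\varepsilon^2$. Since $1/m_j\ge c_0$, we have $|f(t)-m_j|\le C\varepsilon^{-1}|t-1/m_j|$ for all real $t$. The spectral theorem gives $|M_{jj}-m_j|\le C\varepsilon$.

With (b) and (c), it follows that $\sum_jW_{ij}^2M_{jj}=R_i+O(\varepsilon)$ for every $i$. Also $|\tilde W_{ij}-W_{ij}|\le C\eta\varepsilon^{-2}W_{ij}^2$. Bounding norms by absolute row sums, we obtain
$$U=H+\operatorname{diag}(R)-W+O(\varepsilon)=x-X+O(\varepsilon). \tag{12}$$

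**Conclusion.** The matrices in (11) and (12) have equally many negative eigenvalues. Hence, for all $k$ and all grid points,
$$\lambda_k(X)>x+C\varepsilon\ \Rightarrow\ \lambda_k(K(x))>x-C\varepsilon,\qquad\lambda_k(K(x))>x+C\varepsilon\ \Rightarrow\ \lambda_k(X)>x-C\varepsilon .$$
The matrix $K(x)$ is nonincreasing in $x$. By (a) and (b), the grid extends beyond $\lambda_1(X)$ and $\tau_1$. Thus $\max_k|\max(\lambda_k(X),b)-\tau_k|\le c_0+O(\varepsilon)$. Both $c_0$ and then $\varepsilon$ can be taken arbitrarily small. ∎

### 4.2 Proof of Prop. 2.2

Choose $A\ge1$ with $\mathbb P(\|N\|^2>A)\le1/2$. The columns are independent, so a given column has squared norm above $A$ with probability at most $1/p$.

Put $\pi=\mathbb P(N_{11}^2>t)$. Markov's inequality gives $n\pi\le C/t$, which proves A3 for $t\le1/\log n$. For larger $t$, let $j=\lfloor A/t\rfloor+1$. Then
$$1/p\ge\mathbb P(\operatorname{Bin}(n,\pi)=j)\ge(n\pi/j)^je^{-2n\pi}.$$
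Hence $n\pi\le je^{2n\pi/j}p^{-1/j}\le Ct^{-1}p^{-t/(A+1)}$. ∎

### 4.3 Proof of Cor. 2.3

For $x>b$, write $x^2=\psi(a)$ with $a>a_*$. By the description of the Stieltjes transform outside the support in [SC95], the solution of (2) equals $x/a$ at each row and $a/(x(a-v_j))$ at column $j$.

The Schur complement of the row block in $m^{-1}-Q$ is
$$(x/a)\big(a-\operatorname{diag}(v_j)-P^\top P\big).$$
This gives the first list. With probability tending to one, $L=0$ and $K(x)$ is diagonal. The equations $K_{ii}(x)=x$ give the other two lists. ∎

### 4.4 Proof of Cor. 2.4

**Reduction.** Put $d=n\delta$ and condition on the signals. We have $P=(\delta/n)^{1/2}S$ and
$$N_{ij}=d^{-1/2}D_{ij}\xi_{ij}+d^{-1/2}(D_{ij}-\delta)S_{ij}.$$
After division by $\max|S_{ij}|$, the second matrix has entries bounded by $d^{-1/2}$ and variances at most $1/n$. It satisfies A2 and A3, and its rows and columns have bounded norms by (10). By Lemma 4.4 its norm is $O_P(1)$. So the second term is $o_P(1)$ in norm, and we discard it.

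The first term satisfies A2 with $v_{ij}=1$. It satisfies A3 because $\mathbb P(N_{ij}^2>t)\le C(d/n)e^{-ctd}$.

**The signal.** In the notation of Sec. 4.3 put $s=a-1$. Then $x^2=\lambda(s)$, with $p/n$ in place of $\gamma$. The row and column values of $m$ satisfy $m_{\rm row}m_{\rm col}=1/s$. Hence $t_k^2\to\lambda(s_k)$.

The limit of $\nu_{(0,u_k)}$ has transform $m_{\rm col}/(1-s_k/s)$. For $s_k>\sqrt\gamma$, it has an atom of mass $c^2(s_k)/2$ at $\lambda(s_k)^{1/2}$. It has no other atom in $[b,\infty)$, since $s-\sqrt\gamma\asymp(x-b)^{1/2}$ near the edge.

The Marchenko–Pastur law, which holds under A2, gives $\sigma_k\ge b-o_P(1)$. By Thm. 2.1, it remains to show that $\tau_k^2\to\lambda(e_*)$ for fixed $k$, as $n\to\infty$ and then $\eta\to0$.

**Row and column norms.** Let $w_i=p/n$ for rows and $w_i=1$ for columns. Define the excess
$$e_i=\sum_jX_{ij}^21(|X_{ij}|\le\eta)-w_i .$$
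Multiplying $x-K(x)$ by $m^{1/2}$ on both sides shows that, for $x>b$,
$$\tau_k\ge x\iff\lambda_k\big(\sqrt s\,L+\operatorname{diag}(e_i)\big)\ge s. \tag{13}$$
Chernoff's bound gives $\mathbb P(e_i\ge e)\le\exp(-dJ_{w_i}(e))$, and $J_w$ decreases in $w$. Hence $\max_ie_i\le e_*+o_P(1)$.

For $\beta<\infty$, the function $d^{-1}\log\mathbb E\exp(\theta de_i)$ approaches $w_i(\mathbb E\exp(\theta\xi^2)-1-\theta)$ wherever this is finite. The derivative of the latter takes every positive value. Exponential tilting therefore shows that Chernoff's bound is exact up to a factor $e^{o(d)}$.

On the side with the larger $w_i$, the excesses are independent. So for each $e<e_*$, a diverging number of them exceed $e$. The matrix $L$ vanishes on those indices, and (13) gives the required lower bound on $\tau_k$. For $\beta=\infty$ that bound is just $\tau_k\ge b$.

If $\beta=\infty$, or if all exponential moments of $\xi^2$ are finite, then $L=0$ with probability tending to one. In these cases (13) also gives the upper bound.

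**Gaussian noise with $\beta<\infty$.** By (a) in Sec. 4.1.5, the components of $L$ are trees of bounded size. Consider one with at least two vertices. Let $e$ and $e'$ be the positive parts of its largest row excess and its largest column excess. Let $y$ be the sum of its squared edge weights. We claim that with probability tending to one, every such component satisfies
$$J(e)+J(e')+y/2\le1/\beta+2\eta^2. \tag{14}$$

There are $O(n^j)$ labeled trees with $j$ vertices and a marked row and column. The $j-1$ entries of a given tree are all observed, with squared sum at least $y$, with probability $\delta^{j-1}e^{-dy/2+o(d)}$. When they exceed $\eta$, these entries do not count in the two marked excesses.

The two excesses share at most one entry. Omitting it lowers each by at most $\eta^2$, and so lowers the left side of (14) by at most $\eta^2$, since $J'\le1/2$. The three quantities then depend on disjoint sets of entries. As $n^j\delta^{j-1}=n^{1+o(1)}$, a union bound over trees and over a finite grid of values $(e,e',y)$ proves (14).

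Suppose the matrix in (13) has an eigenvalue at least $s$ on this component. Then so does
$$\begin{pmatrix}e&\sqrt{sy}\\\sqrt{sy}&e'\end{pmatrix}.$$
We show that the left side of (14) is at least $J(s)$. This is clear if $\max(e,e')\ge s$. Otherwise $y\ge(s-e)(s-e')/s$.

By scaling we may take $w=1$ in (5). Write $e=Aq(A)$, $e'=Bq(B)$ and $s=Eq(E)$, where $q(A)=3+3A+A^2$ and $0\le A,B\le E$. Then
$$J(e)+J(e')+\frac{(s-e)(s-e')}{2s}-J(s)=\frac12\Big[\frac{AB}E\cdot\frac{q(A)q(B)}{q(E)}-3(A+B-E)\Big].$$
This is nonnegative if $A+B\le E$. If $A+B>E$, it is nonnegative because $AB/E\ge A+B-E$ and $q(A)q(B)\ge3q(A+B)\ge3q(E)$.

Thus $J(s)\le1/\beta+2\eta^2$. Letting $\eta\to0$ gives the upper bound. ∎

### 4.5 Proofs for trimmed PCA

#### 4.5.1 Proof of Thm. 3.1

Construct $L$ and $W$ with threshold $2\eta$. Let $\Pi$ be the projection onto the kept indices. Apply Lemma 4.3 at $x=b+\varepsilon$, with singleton blocks, $M=m(x)$, and its two parameters chosen small in terms of $\varepsilon$. It gives $U\succ0$.

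We have $|\tilde W_{ij}-W_{ij}|\le C\eta W_{ij}^2$, and a symmetric matrix is bounded above by the diagonal matrix of its absolute row sums. So with probability tending to one,
$$\pm W\preceq\operatorname{diag}\big(1/m_i+(1+C\eta)R_i\big). \tag{15}$$
The minus sign follows by changing the signs of the row coordinates.

The rows of $Q$ have norm $o(1)$. Every kept index is therefore isolated and satisfies $R_i\le r_i+\varepsilon+o(1)$. For small $\eta$, (15) gives $\|\Pi W\Pi\|\le b+3\varepsilon$.

We next show that $\Pi W\Pi$ is typical. Put $Z_i=R_i-\mathbb E[R_i\mid L]$. A deleted index is non-isolated, or has some $|W_{ij}|\ge\eta/2$, or has $Z_i\ge\varepsilon/2$. Hence
$$(1+R_i)\,1(i\text{ deleted})\le C\chi_i,\qquad\chi_i:=1(i\text{ not isolated})+\sum_jW_{ij}^4+Z_i^2 .$$

With $\zeta_i$ as in (8), expanding and using (6) gives $\mathbb E\chi_i=o(1)$ and $\mathbb E[\chi_i|\zeta_i|^2]=o(1/n)$. The only off-diagonal terms of $|\zeta_i|^2$ that survive pair with $Z_i^2$. Given $L$ and $G^{(i)}$, they total at most
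$$C\Big(\sum_j\mathbb E[|W_{ij}|^3\mid L]\,|(G^{(i)}w)_j|\Big)^2=o(1/n).$$

So each index is deleted with probability $o(1)$. Hence $o_P(n)$ indices are removed, $\|(I-\Pi)w\|=o_P(1)$, and $\|Q-\Pi Q\Pi\|_F=o_P(1)$.

Let $G=(z-W)^{-1}$ and $\Delta=\operatorname{diag}(1+R_i)$. By (8) and the bounds on $\chi_i$, we have $\|\Delta^{1/2}(I-\Pi)Gw\|=o_P(1)$. By (15), $\|\Delta^{-1/2}W\Delta^{-1/2}\|\le C$, and $\Delta$ is bounded on the kept indices. Consequently
$$(z-\Pi W\Pi)\,\Pi Gw=\Pi w+\Pi W(I-\Pi)Gw=w+o_P(1).$$
Thus $(z-\Pi W\Pi)^{-1}w=Gw+o_P(1)$, and $\Pi W\Pi$ is typical by Lemma 4.1.

The trimmed symmetric matrix is $\Pi W\Pi+Q+o_P(1)$. Lemma 4.2 completes the proof. ∎

#### 4.5.2 Proof of Cor. 3.2

Use the decomposition of $N$ in Sec. 4.4. Its second term has variances $o(1/n)$, and $\mathbb E[\xi^2;\,|\xi|>\eta\sqrt{n\delta}]\to0$. So A2 holds with $v_{ij}=1$. The rows and columns of $P$ have norm at most $C\max|S_{ij}|\to0$.

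Apply Thm. 3.1, and choose $\varepsilon_n,\eta_n\to0$ by a diagonal argument. The limits of $t_k$ and $\nu_{(0,u_k)}$ were computed in Sec. 4.4. Removing $o_P(n)$ rows and columns preserves the Marchenko–Pastur law, so $\sigma_k\ge b-o_P(1)$. Both claims follow. ∎
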